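# How Many Obscurable Fishermen Must a Statistician See?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An applicant may leave any of $k$ optional features off her application. Firms replace missing features by their conditional expectations and make a linear offer with Gaussian noise, and she accepts the best of her $2^k$ offers. The paper that introduced this model [1] asked whether the coefficients can be estimated efficiently from accepted offers, and gave a bound polynomial in $2^k$. We determine the sample complexity. If noiseless offers span $R$ noise standard deviations, with $1\le R\le\sqrt k/20$, it is
$$\exp\big(R\sqrt{2k\ln 2}\,\big)$$
up to polynomial factors and a factor $e^{O(R^2)}$. So no efficient estimator exists in general, although for fixed $R$ far fewer than $2^k$ samples suffice. The lower bound holds with known conditional expectations and a well-conditioned observed design. It rests on an exact identity: shifting a maximum of Gaussians upward is the same as maximizing over a random number of Gaussians. Up to a constant in the exponent, the bound persists for features with a fixed finite alphabet, and it persists as a query bound when complete unlabeled data are available. Finally, for fixed $R$, we show that $k^{O(\sqrt k)}$ samples suffice without knowing the conditional expectations.

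## 1 Introduction

We return to the village of [1], where everyone fishes for a living.

Each villager sends out every possible version of her application and takes the best offer. A statistician collects the winning applications and notices that people from the north shore earn more. Perhaps the firms pay for a northern address. Or perhaps northerners have more ways to assemble a strong application, and so get more draws of the noise. She never sees the losing applications, so she cannot count them. She wonders:

*How many fishermen must I meet before I can tell a raise from extra chances?*

We answer this in the worst case over feature distributions, which settles the efficiency question of [1]. Section 2 recalls the model. Section 3 constructs two villages that have different coefficients and identical conditional expectations, and that cannot be told apart with polynomially many samples. Hence neither of the routes suggested in [1], likelihood optimization and kernelization, can be efficient for all feature distributions. Section 4 gives an estimator that matches the lower bound, including the leading constant in the exponent (Corollary 4.1). It also removes the assumption of known conditional expectations, the other limitation named in [1], at the price of a logarithm in the exponent. Deferred proofs are in Appendix A.

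### 1.1 Related works

The model is from [1], which reduces it to the known-index self-selection problem of Cherapanamjeri et al. [2] with $2^k$ alternatives. We do not use that reduction, and we do not assume the lower bound on selection probabilities that it inherits from [2]. For unknown-index self-selection, a line of work [3, 4] recently led to a polynomial-time algorithm [5]. In [2–5] the covariates are fully observed, and the bounds grow at least polynomially in the number of alternatives.

Two recent papers prove lower bounds for missing covariates. Caramanis et al. [6] show that regression needs exponentially many samples when a fraction of the masks follows an arbitrary unknown mechanism. Our mechanism is prescribed by the model. Kou et al. [7] characterize learning margin halfspaces under independent erasures, where complete unlabeled data restore efficiency. In our setting they do not (Theorem 3.3).

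Unobserved competition is a familiar obstacle in auctions [8]. Lemma 3.1 is a Gaussian counterpart of the positive stable mixtures used for frailty models [9]. Related random-maximum representations for other laws appear in [10]. Its proof borrows the flows of Bernstein functions that describe continuous-state branching processes. Our constructions use subset-wise secret sharing [11] and Kilian's telescoping randomization [12]. Our estimators use the known idea that selection fades at large outcomes [13, 5], together with Stein's identity, the determinant potential from linear bandits [14], and pairwise moment estimation [15].

## 2 Model

### 2.1 Agents

Each agent draws $x\in\mathbb R^d$ from a distribution $\mathcal D$. The first $k<d$ features are optional and the rest are mandatory. A *pattern* is the set $S\subseteq[k]$ of optional features she reveals. Put
$$N:=2^k,\qquad \beta:=\sqrt{2\ln N}=\sqrt{2k\ln 2}.$$

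**Definition 2.1** (Application and imputation). The *application* $x_S$ consists of $S$, the features in $S$, and the mandatory features. Its *imputation* is $\hat x_S:=\mathbb E[x\mid x_S]$, and its *value* is $m_S:=w^\top\hat x_S$.

Pattern $S$ receives the offer $m_S+\xi_S$, where the $\xi_S$ are independent $\mathcal N(0,\sigma^2)$. We take $\sigma$ to be known and rescale it to $1$. The agent accepts the largest offer $y$, attained at $S^\star$. With $\phi,\Phi$ the standard normal density and distribution function,
$$\Pr(S^\star=S,\ y\in dy\mid x)=\phi(y-m_S)\,\omega_S(y)\,dy,\qquad \omega_S(y):=\prod_{T\ne S}\Phi(y-m_T).\tag{1}$$

### 2.2 Learner

The learner sees $n$ independent copies of $(x_{S^\star},y)$ and estimates $w$. An *instance*, or *village*, is a pair $(\mathcal D,w)$.

**Assumption 2.1** (Known conditional expectations, as in [1]). The learner knows the map $x_S\mapsto\hat x_S$.

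**Assumption 2.2** (Boundedness). $x\in[-1,1]^d$ and $w^\top x\in[0,R]$ for a known $R\ge1$. In particular, every $m_S$ lies in $[0,R]$.

**Assumption 2.3** (Observed design). $\mathbb E[\hat x_{S^\star}\hat x_{S^\star}^\top]\succeq\lambda I$ for a known $\lambda\in(0,1]$.

Assumption 2.3 excludes the easy failure in which some direction never shows up in the data. Under it, least squares would be efficient if the noise were exogenous.

Let $\bar\Phi=1-\Phi$. The hazard rate $h=\phi/\bar\Phi$ is increasing, and for $u,a\ge0$ we have the standard bounds
$$u\le h(u)\le u+1,\qquad \bar\Phi(u)\le\tfrac12e^{-u^2/2},\qquad \bar\Phi(u-a)\le e^{a(u+1)}\bar\Phi(u).\tag{2}$$
For real $K>0$, let $\mathrm{Max}_K$ have distribution function $\Phi^K$. For random $K$ it denotes the corresponding mixture. We write TV for total variation distance. Unless stated otherwise, $c,C,k_0$ are positive absolute constants.

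**Example 2.1** (Extra chances look like a raise). An agent with $J$ equally valuable patterns gains about $\sqrt{2\ln J}$ from the noise. Going from $Ne^{-\beta\delta}$ such patterns to $N$ is worth about $\delta$.

## 3 A lower bound from hidden options

**Theorem 3.1** (Sharp lower bound). *Let $k\ge k_0$, $1\le R\le\sqrt k/20$ and $0<\Delta\le R/2$. There are two villages with $d=k+1$ and the same imputation map, satisfying Assumptions 2.2 and 2.3 with $\lambda=1/30$, whose coefficients are $w^A=Re_1$ and $w^B=(R-\Delta)e_1$, with the following property. If*
$$n\le k^{-6}\exp\big(\beta(R-\Delta)-4R^2\big),$$
*then their laws of $n$ observations are within $1/10$ in total variation. Hence every estimator errs by at least $\Delta/2$ with probability at least $0.45$ in one of them.*

Example 2.1 is too crude to prove this. Changing $J$ also changes the spread of the maximum, and polynomially many samples detect that. Making $J$ random removes the discrepancy exactly.

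**Lemma 3.1** (A raise is a random number of chances). *Let $\delta\ge0$ and $\Gamma:=e^{\delta(\beta+1)}$.*

*(i) For every $j>0$ there is a real random variable $K\ge j$ with $\mathbb E[\Phi(y)^K]=\Phi(y-\delta)^j$ for all $y$.*

*(ii) For integers $Q\ge1$ and $2\le j\le M\le N/Q$, there is a random integer $J\in[j,M]$ with*
$$\mathrm{TV}(\mathrm{Max}_{QJ},\ \delta+\mathrm{Max}_{Qj})\le\frac1j+\frac{2\Gamma j}{M},\qquad \mathbb EJ\le4k\Gamma j.$$

### 3.1 Constructing the two villages

We need a feature distribution that gives an agent $J$ valuable patterns, while hiding the law of $J$ from both the imputation map and the accepted application.

Call features $2,\dots,k$ *credentials*. Let $s=\lceil(k-1)/2\rceil$, let $\mathcal M$ be the family of $s$-sets of credentials, and let $M=|\mathcal M|\ge N/(2k)$. Put $\pi=1-1/k$.

**Definition 3.1** (The distribution $\mathcal D_\nu$). Let $\nu$ be a law on $\{1,\dots,M\}$ with mean $\mu$. Define $\eta$ by $\eta/(1-\eta)=(k-1)\mu/M$.

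1. Draw $x_1\sim\mathrm{Bernoulli}(\eta)$.
2. If $x_1=1$, let $G=\mathcal M$. Otherwise draw $J\sim\nu$, order the credentials uniformly at random, and let $G$ be the lexicographically first $J$ members of $\mathcal M$. Members of $G$ are called *good*.
3. For each $T\in\mathcal M$, give each credential in $T$ one bit, uniformly at random subject to the XOR being $\mathbf 1\{T\in G\}$. Do the same for each $(s+1)$-set of credentials, with XOR equal to $x_1$. These draws are independent.
4. Encode each credential's list of bits as a number in $[1/2,1]$ by a fixed injection, and multiply it by an independent uniform sign.
5. The single mandatory feature is an independent uniform sign.

A set of credentials thus reveals which of its $s$-subsets are good. It reveals $x_1$ if it has more than $s$ elements. Its law depends on $(x_1,G)$ in no other way. Call a pattern *small* if $1\notin S$ and $|S|<s$.

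**Lemma 3.2** (Imputations see only the mean). *Under $\mathcal D_\nu$, hidden credentials are imputed as $0$. The imputation of $x_1$ is $\eta$ on small patterns, $\pi\mathbf 1\{S\in G\}$ for $S\in\mathcal M$, and $x_1$ on all other patterns. So the imputation map depends on $\nu$ only through $\mu$.*

Set
$$j=\lceil kNe^{-\beta R+R^2/2}\rceil,\qquad\delta=\pi\Delta.$$
For large $k$ we have $2\le j<M$. Let $\nu_B$ be the law given by Lemma 3.1(ii) with $Q=1$, and let $\mu$ be its mean. Let $\nu_A$ put mass $\theta=(\mu-j)/(M-j)$ on $M$ and the rest on $j$, so that it also has mean $\mu$. The villages are $(\mathcal D_{\nu_A},w^A)$ and $(\mathcal D_{\nu_B},w^B)$.

**Definition 3.2** (Ideal observation). Draw $J\sim\nu$ and $Y=\pi w_1+\mathrm{Max}_J$. Independently, hold a *background contest* among all $N$ patterns, with standard normal noise, in which small patterns have value $\eta w_1$ and all others have value $0$.

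- If $Y$ beats the background, output $Y$ and a uniform $S\in\mathcal M$, with features distributed as when $x_1=0$ and $S$ is good.
- Otherwise output the background winner and its offer, with features distributed as when $x_1=0$ and $G=\emptyset$.

**Lemma 3.3** (The accepted application hides $J$). *In each village, a real observation is within $\eta+2e^{3R^2}\mu/M$ of an ideal one in total variation.*

*Proof of Theorem 3.1.* Lemma 3.2 gives the common imputation map, and Assumption 2.2 is immediate. Let
$$p=16k^3e^{-\beta(R-\Delta)+R^2}.$$
We have $j/M\le4k^2e^{-\beta R+R^2/2}$, $\Gamma\le e^{\beta\Delta+R/2}$ and $e^{2\beta R}\le N$. So each of $\mu/M$, $\theta$, $1/j$ and $2\Gamma j/M$ is at most $p$, and $\eta\le kp$. In our range of parameters, $e^{3R^2}p\le e^{-c\sqrt k}$.

An ideal observation is a fixed randomized function of three independent variables: $Y$, the best background offer on a small pattern, and the best other background offer. We compare each across the two villages.

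- The laws of $Y$ differ by at most $\theta+1/j+2\Gamma j/M\le3p$, by Lemma 3.1(ii).
- The second variable is shifted by $\eta\Delta$. For an integer $i\le N$, the density $i\phi\Phi^{i-1}$ is log-concave. It is at most $h(y)\le\beta+1$ for $y\le\beta$, and at most $N\phi(\beta)\le1$ for $y\ge\beta$. Shifting a unimodal density costs at most the shift times its maximum, here $(\beta+1)\eta\Delta\le k^2p$.
- The third variable has the same law in both.

By Lemma 3.3, single real observations therefore differ by at most
$$Ck^2e^{3R^2}p=16Ck^5e^{-\beta(R-\Delta)+4R^2}.$$
Subadditivity of TV over the $n$ observations gives the claimed bound.

It remains to check Assumption 2.3. In ideal village A, the background stays below $\beta+\eta R$ with probability at least $1/2$. Let $R'=(\pi-\eta)R$, so that $\beta R'\ge\beta R-1$. By (2),
$$j\,\bar\Phi(\beta-R')\ge\frac{j\,\phi(\beta-R')}{\beta+1}\ge\frac{k}{e\sqrt{2\pi_0}\,(\beta+1)}\ge1,$$
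where $\pi_0=3.14\ldots$. Hence $Y$ wins with probability at least $(1-1/e)/2>0.31$. Both real villages are within $o(1)$ of this experiment. So in both, $\mathbb E\hat x_1^2\ge0.3$, and each credential is revealed with probability at least $0.15$ and has $\mathbb E\hat x_i^2\ge0.15/4>1/30$. The random signs do not affect selection, so the observed design matrix is diagonal. ∎

### 3.2 Finite alphabets and unlabeled data

The credentials above carry exponentially many bits, and the unknown coefficient belongs to a rare optional feature. Neither matters for the order of the exponent.

Call an instance *regular* if it has the following properties, for some absolute constant $\lambda>0$:

- $d\le2k$, and all features lie in one fixed finite set that does not depend on $k$ or $R$;
- Assumptions 2.2 and 2.3 hold, and also $\mathbb E[xx^\top]\succeq\lambda I$;
- every pattern is selected with unconditional probability at least $1/(4N)$;
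- one mandatory feature $g$ is a fair bit (north or south shore).

**Theorem 3.2** (A feature that is never hidden). *Let $k\ge k_0$ and $1\le R\le\sqrt k/20$. There are two regular instances with the same imputation map whose coefficients agree except for $w_g$, where they differ by at least $cR$. Their laws of $n\le e^{cR\sqrt k}$ observations are within $1/10$ in total variation.*

A learner who knows the conditional expectations may also have complete feature vectors. This still does not give an efficient algorithm.

**Theorem 3.3** (Unlabeled data). *Let $k$ and $R$ be as above. Suppose the learner may draw observations, draw complete vectors $x\sim\mathcal D$ without offers, and query the imputation map as an oracle. If it makes at most $e^{cR\sqrt k}$ draws and queries in total, then on some regular instance its estimate of $w_g$ errs by at least $cR$ with probability at least $0.45$.*

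## 4 Estimating $w$

### 4.1 With known conditional expectations

A very high offer would almost surely have won whatever the hidden features were. By (1), such offers are nearly free of selection. For $\gamma\in(0,1/2]$, define
$$\tau=R+\sqrt{2\ln(N/\gamma)},\qquad b(y)=\min\{1,\tau(y-\tau)_+\}^2,\qquad\psi(y)=y-\frac{b'(y)}{b(y)}\quad(y>\tau).$$
We *keep* each observation independently with probability $b(y)$.

**Lemma 4.1** (High offers are representative and nearly unbiased). *Suppose Assumption 2.2 holds.*

*(i) For every event $E$ determined by the accepted application, $\Pr(E\text{ and kept})\ge\kappa\Pr(E)$, where $\kappa\ge c\gamma^2\tau^{-1}e^{-\beta R-2R^2}$.*

*(ii) Given the accepted application and that it is kept, $\psi(y)-m_{S^\star}$ has mean at most $C\gamma\tau$ in absolute value and second moment at most $C\tau^2$.*

Kept observations can favor some directions exponentially more than others, which would amplify the small bias. The algorithm therefore selects a balanced subsample.

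> **Algorithm 1** (parameters $\gamma$ and $\Lambda\ge1$). Start with $W=0$ and $v=0$. While $\lambda_{\min}(W)<\Lambda$:
>
> 1. Let $u$ be a unit eigenvector for $\lambda_{\min}(W)$.
> 2. Draw observations until one is kept and its imputation satisfies $(u^\top\hat x)^2\ge\lambda/2$.
> 3. Add $\hat x\hat x^\top$ to $W$ and $\psi(y)\hat x$ to $v$.
>
> Return $\hat w=W^{-1}v$.

**Theorem 4.1** (Matching upper bound). *Under Assumptions 2.1–2.3, for $\varepsilon\in(0,1]$, Algorithm 1 with suitable parameters returns $\|\hat w-w\|_2\le\varepsilon$ with probability at least $0.99$, using*
$$\mathrm{poly}(d,R,1/\lambda,1/\varepsilon)\cdot\exp(\beta R+2R^2)$$
*observations, imputation queries and arithmetic operations.*

*Proof.* Each round multiplies $\det(\Lambda I+W)$ by $1+\hat x^\top(\Lambda I+W)^{-1}\hat x\ge1+\lambda/(4\Lambda)$. After $q$ rounds, $\operatorname{tr}W\le qd$, so the determinant is at most $(\Lambda+q)^d$. Thus
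$$\frac{q\lambda}{8\Lambda}\le d\ln(1+q/\Lambda)\le d\sqrt{q/\Lambda},$$
and the loop stops with $q/\Lambda\le64d^2/\lambda^2$.

Condition on the selected applications. They determine $q$ and every $u$, and the corresponding offers remain independent. We have $\hat w-w=W^{-1}\sum_i\hat x_i(\psi(y_i)-m_i)$, where the sum is over rounds, and $W\succeq\Lambda I$. Lemma 4.1(ii) bounds the squared bias and the variance, giving
$$\mathbb E\|\hat w-w\|_2^2\le C(\gamma\tau)^2q/\Lambda+C\tau^2d/\Lambda.$$
Take $\gamma=\big(c'\varepsilon\lambda/(d(k+R))\big)^2$ and $\Lambda=C'\tau^2d/\varepsilon^2$. Since $\tau\le C(k+R)/\sqrt\gamma$, the right side is at most $\varepsilon^2/200$ for suitable $c',C'$.

The variable $(u^\top\hat x_{S^\star})^2$ is at most $d$ and has mean at least $\lambda$. So it is at least $\lambda/2$ with probability at least $\lambda/(2d)$. By Lemma 4.1(i), a round takes at most $2d/(\kappa\lambda)$ observations in expectation. Apply Markov's inequality to the error and to the total number of observations. ∎

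Taking $\Delta=3/\sqrt k$ in Theorem 3.1 now gives the characterization.

**Corollary 4.1** (Sample complexity). *Let $k\ge k_0$, $1\le R\le\sqrt k/20$, $d=k+1$ and $\lambda=1/30$. Let $n^\star$ be the least sample size that permits error at most $1/\sqrt k$ with probability $2/3$ on all instances satisfying Assumptions 2.1–2.3. Then*
$$\ln n^\star=R\sqrt{2k\ln2}+O(R^2+\ln k).$$

The leading constant is exact whenever $R=o(\sqrt k)$. At $R=\sqrt k/20$, Theorem 3.1 gives $n^\star=2^{\Omega(k)}$. In that regime, polynomial dependence on the number of patterns, as in [1], is unavoidable.

### 4.2 With unknown conditional expectations

**Theorem 4.2** (No imputation map). *Fix $R$. Suppose Assumption 2.2 holds and $\mathbb E[xx^\top]\succeq\lambda I$. For $\varepsilon\in(0,1]$, let $L=\sqrt k+\ln(d/(\lambda\varepsilon))$. There is an estimator that knows neither $\mathcal D$ nor the imputation map, uses $L^{O(L)}$ observations and operations, and achieves $\|\hat w-w\|_2\le\varepsilon$ with probability at least $0.99$. The implied constant depends only on $R$.*

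When $d$, $1/\lambda$ and $1/\varepsilon$ are polynomial in $k$, the cost is $k^{O(\sqrt k)}$. By Theorem 3.2, this is optimal up to the factor $\ln k$ in the exponent. The idea is to extrapolate from high offers, using signed weights that undo selection.

**Lemma 4.2** (Weights that undo selection). *Let $D=\lceil C_1L\rceil$, with $C_1$ sufficiently large in terms of $R$. There are explicit functions $H_0,H_1$ with $|H_\ell|\le N D^{O(D)}$ such that, for every $x$, $S$ and $\ell\in\{0,1\}$,*
$$\big|\mathbb E[H_\ell(y)\mathbf 1\{S^\star=S\}\mid x]-m_S^\ell\big|\le2^{-D/2}.$$

*Proof of Theorem 4.2.* Let $\Sigma=\mathbb E[xx^\top]$, and let $N_{ii'}\ge N/4$ be the number of patterns under which features $i$ and $i'$ are both visible. Form the sample averages
$$\hat\Sigma_{ii'}=\operatorname{avg}\frac{\mathbf 1\{i,i'\text{ visible}\}\,x_ix_{i'}H_0(y)}{N_{ii'}},\qquad \hat v_i=\operatorname{avg}\frac{\mathbf 1\{i\text{ visible}\}\,x_iH_1(y)}{N_{ii}}.$$
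If $i$ is visible under a fixed $S$, the tower property gives $\mathbb E[x_im_S]=(\Sigma w)_i$. Summing Lemma 4.2 over patterns shows that the averages have expectations within $2^{-D/2}$ of $\Sigma_{ii'}$ and $(\Sigma w)_i$.

The summands are bounded by $D^{O(D)}$. By Hoeffding's inequality, $D^{O(D)}$ observations make all entrywise errors at most $\zeta=2^{1-D/2}$ with probability $0.99$. Also $\|w\|_2\le R/\sqrt\lambda$. For large $C_1$ we have $d\zeta\le\lambda/2$, and then $\hat w=\hat\Sigma^{-1}\hat v$ has error at most $2d\zeta(1+R/\sqrt\lambda)/\lambda\le\varepsilon$. ∎

## 5 Conclusion and Future Work

For a fixed signal-to-noise ratio, strategic obscuration of $k$ features costs $2^{\Theta(\sqrt k)}$ samples in the worst case. A random number of unseen options can imitate a change in pay almost perfectly, and the imitation fails only among the highest offers. Waiting for those offers is essentially optimal.

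Our hard distributions have elaborate dependence between features, and the lower bounds do not apply to structured families such as independent or Gaussian features. We leave two questions open. Is the logarithm in the exponent of Theorem 4.2 necessary? Does a version of Theorem 3.3 hold when the learner is given an explicit circuit that samples $\mathcal D$?

## A Supplementary material

### A.1 Supplementary material for Section 3

#### A.1.1 Missing proofs for Theorem 3.1

A smooth $f:(0,\infty)\to[0,\infty)$ is a *Bernstein function* if $(-1)^{i-1}f^{(i)}\ge0$ for all $i\ge1$. We use two standard facts [16, Chapters 1 and 3].

- Bernstein functions are closed under nonnegative linear combinations, composition, and finite pointwise limits.
- If $f$ is Bernstein and $f(0+)=0$, then $e^{-f}$ is the Laplace transform of a probability law on $[0,\infty)$.

*Proof of Lemma 3.1.* (i) Change variables to $t=-\ln\Phi(y)\in(0,\infty)$, and put $V(t)=\phi(y)/\Phi(y)>0$. We first show that $V$ is a Bernstein function.

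Since $dy/dt=-1/V$, differentiating in $t$ gives
$$V'=y+V,\qquad V''=V'-1/V.$$
Thus $(e^{-t}V')'=-e^{-t}/V$. For $y\le0$, (2) shows that $V'=h(-y)+y\in[0,1]$, so $e^{-t}V'\to0$ as $t\to\infty$. Integrating,
$$V'(t)=\int_0^\infty\frac{e^{-u}}{V(t+u)}\,du.\tag{3}$$
In particular $V'>0$.

Suppose $(-1)^{l-1}V^{(l)}\ge0$ for $1\le l\le i$. By Faà di Bruno's formula, $(1/V)^{(i)}$ is a sum over partitions of $[i]$. A partition into blocks $B_1,\dots,B_q$ contributes
$$(-1)^q\,q!\,V^{-q-1}\prod_{l=1}^q V^{(|B_l|)},$$
which has sign $(-1)^q(-1)^{i-q}=(-1)^i$. So all $i$-th forward differences of $1/V$ have sign $(-1)^i$. By (3), so do those of $V'$. Letting the step tend to zero gives $(-1)^iV^{(i+1)}\ge0$. By induction, $V$ is Bernstein.

Now let $T_\delta(t)=-\ln\Phi(y-\delta)$. It solves $\partial_\delta T_\delta=V(T_\delta)$ with $T_0(t)=t$. Since $V'$ is positive and decreasing, $V$ is Lipschitz on $[t,\infty)$, and Euler's scheme converges. So $T_\delta$ is the pointwise limit, as $q\to\infty$, of the $q$-fold compositions of the Bernstein function $t\mapsto t+(\delta/q)V(t)$. Hence $T_\delta$ is Bernstein, and clearly $T_\delta(0+)=0$.

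Therefore $e^{-jT_\delta(t)}=\mathbb Ee^{-tK}$ for some random variable $K\ge0$. This is the claimed identity. Since $T_\delta(t)\ge t$, we have $\mathbb Ee^{-t(K-j)}\le1$ for all $t>0$, which forces $K\ge j$.

(ii) Apply (i) with $Qj$ in place of $j$, and let $J=\min\{\lceil K/Q\rceil,M\}$. For $2\le i\le M$, choose $y\in[0,\beta]$ with $\bar\Phi(y)=1/(Qi)$. If $K>Qi$, then $\Phi(y)^K\le1/e$. By (2),
$$(1-1/e)\Pr(K>Qi)\le1-\Phi(y-\delta)^{Qj}\le Qj\,\bar\Phi(y-\delta)\le\Gamma j/i.$$
So truncation at $M$ occurs with probability at most $2\Gamma j/M$, and $\mathbb EJ\le2+2\Gamma j\ln M\le4k\Gamma j$.

For fixed $K\le K'$, the density of $\mathrm{Max}_K$ is at least $K/K'$ times that of $\mathrm{Max}_{K'}$. Their TV distance is thus at most $1-K/K'$. So rounding $K\ge Qj$ up to a multiple of $Q$ costs at most $1/j$. ∎

*Proof of Lemma 3.2.* The sign of a hidden credential is independent of everything else, so its imputation is $0$. On a small pattern, the revealed bits are uniform whatever $(x_1,G)$ is, so the posterior of $x_1$ is the prior. A pattern that contains feature $1$, or more than $s$ credentials, determines $x_1$.

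The remaining patterns are those in $\mathcal M$, which reveal only $\mathbf 1\{S\in G\}$. If this bit is $0$, then $x_1=0$. By symmetry $\Pr(S\in G\mid x_1=0)=\mu/M$. So if the bit is $1$, the posterior is $\eta/(\eta+(1-\eta)\mu/M)=\pi$. ∎

*Proof of Lemma 3.3.* At a cost of $\eta$, assume $x_1=0$. Let $Y$ be the best offer on $G$. Because the ordering of the credentials is uniform, the pattern attaining $Y$ is uniform on $\mathcal M$ and independent of $(J,Y)$.

Run the background contest with the real noise on patterns outside $G$ and fresh noise on patterns in $G$. This contest is independent of $G$ and of the real noise on $G$. Let $T_0$ be its winner, and let $G^\uparrow$ be the family of patterns that contain a member of $G$.

Suppose $T_0\notin G^\uparrow$. Then $T_0$ carries the best real offer outside $G$, and its features have the same law as when $G=\emptyset$. So on this event the real and ideal observations can be coupled to agree. Every pattern in $G^\uparrow$ has the lowest background value, and hence wins the contest with probability at most $1/N$. Therefore
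$$\Pr(T_0\in G^\uparrow)\le\mathbb E|G^\uparrow|/N.$$
It suffices to show that $|G^\uparrow|/N\le2e^{3R^2}J/M$.

Put $k'=k-1$ and $U=\lceil\log_2(M/j)\rceil\le\beta R/\ln2$. For large $k$, we have $U\le k'/4$ and $U^2/k'\le3R^2$. For $u\le U$, the $s$-sets containing the first $u$ credentials form a lexicographic initial segment, of size
$$M\prod_{i<u}\frac{s-i}{k'-i}\ \ge\ M\prod_{i<u}\tfrac12e^{-2i/k'}\ \ge\ M2^{-u}e^{-3R^2}.$$
Take the largest $u\in\{0,\dots,U\}$ for which this segment has at least $J$ members. Every good set contains the first $u$ credentials, so $|G^\uparrow|/N\le2^{-u}$. If $u=U$, then $2^{-u}\le j/M\le J/M$. Otherwise maximality gives $J>M2^{-u-1}e^{-3R^2}$. Either case gives the required bound. ∎

#### A.1.2 A common frame for Theorems 3.2 and 3.3

Put $r=4\lfloor\beta R/1600\rfloor$ and $\Delta=r/(12(\beta+1))$. Then $r=\Theta(R\sqrt k)$, $cR\le\Delta\le R/2$, and $e^{\Delta(\beta+1)}\le2^{r/8}$.

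The optional features are $x_1$, between $r$ and $9r$ *gadget* features, and *padding* made of independent uniform signs. Let $Q$ be the number of subsets of the padding, so that $N2^{-10r}\le Q\le N2^{-r}$. Set $w_1=R/2$. Set $w_g=\Delta$ in village A and $w_g=0$ in village B. All other coefficients are zero.

When $g=0$, the feature $x_1$ is a fair bit and all other features are independent uniform signs. When $g=1$, we have $x_1=(1+a)/2$ for some $a\in\{-1,0,1\}$. Each gadget feature is then a symbol from a fixed finite set, encoded in $[1/2,1]$ and multiplied by an independent uniform sign. Every hidden feature other than $x_1$ is thus imputed as $0$.

Both gadgets will have the following property.

> **(P)** An agent with $g=1$ is *ordinary* with probability $1-O(2^{-r/2})$. An ordinary agent has $a=0$ and some number $J\ge1$ of *good* sets of gadget features. If she hides $x_1$ and the gadget features she reveals form a good set, then $a$ is imputed as a fixed number at least $1/3$. Otherwise it is imputed as $0$. The law of a uniformly chosen good set, with its symbols, does not depend on $J$.

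**Regularity.** Given $g=0$, the other coordinates have a diagonal second-moment matrix with entries at least $1/8$. This holds for both $x$ and $\hat x_{S^\star}$. Given $g=1$, their mean has norm at most $1$, since only the first coordinate has nonzero mean. So at a unit vector $(u,u_g)$, either quadratic form is at least
$$\|u\|^2/16+(|u_g|-\|u\|)_+^2/2\ge c.$$
Given $g=0$, feature $1$ is revealed with probability at least $1/4$ and hidden with probability at least $1/4$. The rest of the pattern is independent and uniform. So every pattern has probability at least $1/(4N)$.

**Good patterns win.** An ordinary agent has $QJ$ good patterns, whose value exceeds that of all other patterns by at least $R/12$. The probability that none of them wins is at most
$$N\bar\Phi(\beta+R/24)+\exp\big(-Q\bar\Phi(\beta-R/24)\big).$$
By (2), the first term is at most $e^{-\beta R/24}$. Since $r\le\beta R/400$, (2) also gives $Q\bar\Phi(\beta-R/24)\ge e^{\beta R/100}$ for large $k$. So the sum is at most $2^{-r}$.

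Up to an error $O(2^{-r/2})$, an observation with $g=1$ is therefore the best good pattern of an ordinary agent. By (P), this is an application of fixed law together with an independent offer $\text{const}+w_g+\mathrm{Max}_{QJ}$.

**The counts.** Let $j=2^{r/4}$. Let $\nu_B$ be given by Lemma 3.1(ii) with $M=2^{r/2}$ and $\delta=\Delta$. For $J\sim\nu_B$,
$$\mathrm{TV}(\Delta+\mathrm{Max}_{Qj},\ \mathrm{Max}_{QJ})\le3\cdot2^{-r/8}.\tag{4}$$

*Proof of Theorem 3.2.* Take a graph with a source, $r$ layers of three vertices $\{p_i,q_i,q_i'\}$, and a sink, and join consecutive layers completely. It has $3^r$ directed source–sink paths. Its edges, which fall into $r+1$ *levels*, are the gadget features.

For every $1\le J<2^r$, some subgraph has exactly $J$ paths. Let $b_1,\dots,b_r$ be the binary digits of $J$, most significant first, and let $p_0$ be the source. Keep these edges:

- the path $p_0p_1\cdots p_r$;
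- all edges from $\{q_{i-1},q'_{i-1}\}$ to $\{q_i,q_i'\}$;
- the edges from $p_{i-1}$ to $q_i$ and $q_i'$ whenever $b_i=1$;
- the edge from $q_r$ to the sink.

The number of paths to $q_i$ satisfies $c_i=2c_{i-1}+b_i$ with $c_0=0$, so $c_r=J$. For $J=3^r$ we use the whole graph.

Let $\mu$ be the mean of $\nu_B$. Let $\nu_A$ be the law on $\{j,3^r\}$ with mean $\mu$, which puts mass at most $\mu/3^r$ on $3^r$. An agent with $g=1$ is *special* or ordinary, with odds $2\mu/3^r$ to $1$.

Give the source the sign $+1$ and each inner vertex an independent uniform sign. The symbol of an edge consists of an on/off bit, a tag in $[9]$, and a *parity*, which is the product of the signs of its endpoints.

- An ordinary agent has $a=0$ and sink sign $+1$. She draws $J$ from $\nu_A$ or $\nu_B$, according to the village. Her on-edges form the subgraph for $J$, with each layer permuted independently and uniformly. Within each level, her tags are uniformly random subject to being distinct.
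- A special agent has a uniform sign $a$, which is also her sink sign. All her edges are on. Within each level, all edges share one uniform tag.

We compute the imputation of $a$ when $x_1$ is hidden and the edge set $S$ is revealed. There are three cases.

1. *$S$ has two edges in one level.* The tags reveal the agent's type. The imputation is $0$ for an ordinary agent. For a special agent it does not involve the law of $J$.
2. *$S$ has at most one edge per level and is not a source–sink path.* Then $S$ does not connect the source to the sink. For a special agent, negate all signs in the sink's component. This preserves her law and her application, and negates $a$. So the imputation is $0$.
3. *$S$ is a source–sink path.* If some edge is off, the agent is ordinary and the imputation is $0$. If the parities multiply to $-1$, she is special and it is $-1$. Otherwise all edges are on and the product is $+1$. This event has probability $\mu/3^r$ for an ordinary agent and $1/2$ for a special one. Given the event, the symbols have the same law for both types. The posterior odds are even, so the imputation is $1/2$.

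Thus the two villages share an imputation map, and the good sets are the on-paths. A uniformly chosen on-path is a uniform path, with uniform tags and uniform parities of product $+1$, whatever $J$ is. So (P) holds.

Observations with $g=0$ have the same law in both villages. By (4), single observations differ by $O(2^{-r/8})$ in total variation, and subadditivity finishes the proof. ∎

*Proof of Theorem 3.3.* We use a random instance. Add $r$ mandatory uniform signs, forming an *identifier* $v$. Independently for each $v$, let $J_v=j$ in village A and draw $J_v\sim\nu_B$ in village B. Let $G_v$ be a uniform $J_v$-subset of $\{0,1\}^r$.

The gadget features form $r$ pairs. A symbol is a tag in $\{0,1\}$ together with a parity in $\{\pm1\}$. Given $g=1$ and $v$, agents are of the following types, with probabilities proportional to the stated weights.

- *Ordinary*, weight $1$. Here $a=0$. Each pair has the two different tags, in uniform order, and one common parity. The $r$ parities are uniform subject to having product $+1$.
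- *Special with string $t$*, weight $2^{1-r}$ for each $t\in G_v$. Both members of pair $i$ have tag $t_i$ and one common uniform parity. The product of the $r$ parities is $a$.
- *Noise*, weight $2^{-r}$. The value $a\in\{-1,0,1\}$ and all symbols are independent and uniform.

The noise type gives positive probability to every application over this alphabet. If $x_1$ is revealed, the imputation does not depend on the instance. If $x_1$ and a whole pair are hidden, $a$ is imputed as $0$ by symmetry. Otherwise at most one special string $t$ is consistent with the application, and the imputation depends on the instance only through $\mathbf 1\{t\in G_v\}$. So each oracle query can be answered with at most one membership query.

An ordinary agent's good sets are those that take one feature from each pair and spell a string of $G_v$. There are exactly $J_v$ of them. On each, Bayes' rule imputes $a$ as $2/(4+2^{-r})\ge1/3$. Averaged over $G_v$, a uniformly chosen good set and its string are uniform, independent of each other, and independent of $J_v$. So (P) holds.

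Let $n$ be the learner's budget. We may assume it first draws $n$ observations and $n$ unlabeled vectors, and then makes its queries. Consider an idealized run in which:

- all sampled identifiers are distinct;
- all sampled agents with $g=1$ are ordinary, and those who receive offers accept their best good pattern;
- a membership query $(v,t)$ is answered "yes" only if that pair appeared in an observation.

The first two changes cost $O(n^22^{-r}+n2^{-r/2})$ in total variation. Given the idealized transcript and all the $J_v$, each $G_v$ is uniform subject to containing its observed string, if there is one. So each membership answer is wrong with probability at most $J_v/2^r\le2^{-r/2}$. The third change therefore costs at most $n2^{-r/2}$.

The idealized transcript depends on the village only through the offers. By (4), the two idealized transcripts differ by at most $3n2^{-r/8}$. For $n\le e^{cR\sqrt k}$, the real transcripts thus differ by at most $1/10$. Averaged over the random instance of one of the two villages, the learner errs by at least $\Delta/2$ with probability at least $0.45$. The same then holds for some fixed instance. ∎

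### A.2 Supplementary material for Section 4

*Proof of Lemma 4.1.* Let $\tau'=\tau+1/\tau$, so that $b=1$ on $[\tau',\infty)$. For $y\ge\tau$, we have $\omega_S(y)\ge1-N\bar\Phi(\tau-R)\ge1-\gamma$. Fix $x$ and $S$, and write $m=m_S$.

(i) By (1), $\Pr(S^\star=S,\text{ kept}\mid x)\ge\bar\Phi(\tau'-m)/2$. All values are nonnegative, so
$$\Pr(S^\star=S\mid x)\le\mathbb E\,\bar\Phi(Z-m),\qquad Z=\mathrm{Max}_{N-1}.$$
Because $h$ is increasing and $m\ge0$,
$$\frac{\bar\Phi(Z-m)}{\bar\Phi(\tau'-m)}\le\max\Big\{1,\frac{\bar\Phi(Z)}{\bar\Phi(\tau')}\Big\}.$$
Since $\mathbb E\bar\Phi(Z)=1/N$ and $N\bar\Phi(\tau')\le1$, the right side has expectation at most $2/(N\bar\Phi(\tau'))$. Integrating over $x$ and summing over $S$ proves the claim with $\kappa=N\bar\Phi(\tau')/4$.

By (2), $N\bar\Phi(\tau-R)\ge c\gamma/\tau$ and $\bar\Phi(\tau')\ge ce^{-R(\tau+2)}\bar\Phi(\tau-R)$. Finally,
$$R(\tau+2)\le\beta R+R\sqrt{2\ln(1/\gamma)}+R^2+2R\le\beta R+2R^2+\ln(1/\gamma)+2.$$
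These bounds give the stated estimate on $\kappa$.

(ii) Let $f_0$ be the density proportional to $b(y)\phi(y-m)$. Let $f$ be the density of $y$ given $x$, $S^\star=S$ and keeping. By (1), $|f/f_0-1|\le2\gamma$.

We have $\psi-m=-f_0'/f_0$. The function $f_0$ is absolutely continuous and vanishes at $\tau$ and at infinity. So $\psi-m$ has mean zero under $f_0$.

The normalizing constant of $f_0$ is at least $\bar\Phi(\tau'-m)\ge e^{-3}\bar\Phi(\tau-m)$. Also $(b')^2/b\le4\tau^2$, and by (2),
$$\int_\tau^\infty(y-m)^2\phi(y-m)\,dy\le(\tau^2+\tau+1)\,\bar\Phi(\tau-m).$$
Hence $\psi-m$ has second moment at most $C\tau^2$ under $f_0$. Passing to $f$ at most doubles this, and moves the mean by at most $2\gamma\sqrt C\tau$. Averaging over the hidden features completes the proof. ∎

*Proof of Lemma 4.2.* Implied constants here depend only on $R$. Let $\tau=R+\sqrt{\beta^2+8D\ln D}$, so that $\omega_S\ge1-D^{-4D}$ on $[\tau,\infty)$. As $C_1\to\infty$, we have $\tau\to\infty$ and $\tau/D\to0$, uniformly in the other parameters. We may therefore assume $8R\le\tau\le D$. Also $D+1\le\tau^2$.

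For $0\le i\le D$, define
$$B_i(y)=\frac{\tau}{\phi(y)}\,\mathbf 1\{\tau+i/\tau\le y<\tau+(i+1)/\tau\}.$$
With $z=e^{m/\tau}-1$, direct integration gives
$$\int B_i(y)\phi(y-m)\,dy=\alpha(m)(1+z)^i,\qquad\alpha(m):=e^{\tau m-m^2/2}\,\frac{z}{\ln(1+z)}.\tag{5}$$
For $m\in[0,R]$, we have $0\le z\le2R/\tau$ and $0<\alpha(m)\le e^{O(\tau)}$.

View $m^\ell/\alpha(m)$ as a function of complex $z$, through $m=\tau\ln(1+z)$. It is analytic on the disc $|z|\le4R/\tau\le1/2$. There $|m|\le8R$ and $|\ln(1+z)/z|\le2$, so the function is bounded by $e^{O(\tau)}$.

Let $P_\ell$ be its Taylor polynomial of degree $D$ at $0$. By Cauchy's estimate, the coefficient of $z^i$ is at most $e^{O(\tau)}(\tau/4R)^i$ in absolute value. This has two consequences:

- $P_\ell$ has error at most $e^{O(\tau)}2^{-D}$ for $|z|\le2R/\tau$;
- writing $P_\ell(z)=\sum_{i\le D}c_{\ell i}(1+z)^i$, we have $\sum_i|c_{\ell i}|\le e^{O(\tau)}\tau^D$.

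Define $H_\ell=\sum_ic_{\ell i}B_i$. For $m\in[0,R]$ we have $(1+z)^D\le e^{R\tau}$. So (5) gives
$$\Big|\int H_\ell(y)\phi(y-m)\,dy-m^\ell\Big|\le e^{O(\tau)}2^{-D},\qquad\int|H_\ell(y)|\phi(y-m)\,dy\le e^{O(\tau)}\tau^D.$$
By (1), the error in the lemma is at most $e^{O(\tau)}(2^{-D}+\tau^DD^{-4D})$. This is at most $2^{-D/2}$ for large $C_1$.

Finally, on the support of $H_\ell$,
$$y^2/2\le\tau^2/2+2(D+1)\le\ln N+O(D\ln D).$$
Hence $|H_\ell|\le ND^{O(D)}$. ∎
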